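# Query-optimal quantum algorithm for market equilibrium computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum algorithm of Huang and Rebentrost approximates the equilibrium of a linear Fisher market with $n$ buyers and $m$ goods in time $\tilde O(\sqrt{mn\max(m,n)}/\varepsilon^2)$, where $\varepsilon$ is the error in the Eisenberg-Gale objective. We improve the dependence on both the accuracy and the dimensions. First, $\tilde O(\sqrt{mn\max(m,n)})$ queries suffice to output explicit bids, with only polylogarithmic dependence on $1/\varepsilon$, and we prove a matching lower bound. For $m=\Theta(n)$ the runtime is $\tilde O(n^{3/2})$, which is also optimal. Second, an implicit description of the bids can be computed with $\tilde O(\sqrt{mn\min(m,n)/\varepsilon})$ queries. For strongly unbalanced markets, the runtime is then sublinear even in $\max(m,n)$.

## 1 Introduction

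Market-clearing prices divide goods efficiently, and are computed for this purpose in advertising auctions and fair division. The basic model is the linear Fisher market, in which $n$ buyers spend fixed budgets on $m$ divisible goods. Its equilibria are the optima of the Eisenberg-Gale (EG) convex program [1].

Classically, proportional response (PR) dynamics reaches objective error $\varepsilon$ in time $\tilde O(mn/\varepsilon)$ [2]. High accuracy is available from convex flow algorithms, in time $(mn)^{1+o(1)}$ [3] or $\tilde O((m+n)\sqrt{mn})$ [4]. These methods read every valuation. Huang and Rebentrost [5] avoided this by running PR dynamics with quantum estimates of prices and utilities. Their runtime $\tilde O(\sqrt{mn\max(m,n)}/\varepsilon^2)$ is the best quantum bound we know of for this problem. Its advantage over reading the input disappears at $\varepsilon=\min(m,n)^{-1/4}$.

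General quantum solvers do not close this gap. For linear programs with $d$ variables and $N$ constraints, Apers and Gribling [6] give an interior point method with runtime $\sqrt N\,\mathrm{poly}(d)$ and a cutting plane method with $\tilde O(d\sqrt N)$ queries. At $d=m+n$ and $N=mn$, both exceed $mn$. Unweighted bipartite matching takes $\tilde O(n^{3/2})$ quantum queries [7], and $\tilde O(n^{11/6})$ queries have been reported for weighted assignment [8]. These two results bound queries and not time.

In this work, we remove the polynomial dependence on $1/\varepsilon$ from the query complexity, and we replace the larger dimension by

$$d_\varepsilon:=\min\{m+n,\ \min(m,n)/\varepsilon\}$$

when implicit output suffices. Table 1 lists the results. Since $d_\varepsilon^{3/2}\le 2\sqrt{mn\max(m,n)/\varepsilon}$, our explicit-output runtime improves on [5] by a factor of at least $\varepsilon^{-3/2}$, up to logarithms, for all $m$ and $n$.

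| Algorithm | Queries | Runtime | Output |
|---|---|---|---|
| PR dynamics [2] | $mn$ | $mn/\varepsilon$ | explicit |
| Convex flow [3] | $mn$ | $(mn)^{1+o(1)}$ | explicit |
| Huang and Rebentrost [5] | $S/\varepsilon^2$ | $S/\varepsilon^2$ | $\tilde O(1)$ per entry |
| Theorem 6(a) | $S$ | $S+d_\varepsilon^{3/2}$ | explicit and sparse |
| Theorem 6(b) | $\sqrt{mnd_\varepsilon}$ | $\sqrt{mnd_\varepsilon}+d_\varepsilon^{3/2}$ | $\tilde O(\sqrt{\min(m,n)})$ per entry |
| Lower bound, Theorem 7 | $\Omega(S)$ | $\Omega(S)$ | explicit |

**Table 1.** *Main results.* Here $S=\sqrt{mn\max(m,n)}$. Factors polylogarithmic in $m$, $n$ and $1/\varepsilon$ are omitted.

Our main tool is an interior point method that inserts a random constraint whenever its leverage becomes large. We bias the insertion rates so that they change slowly, which allows quantum search to fetch constraints in large batches before they are needed.

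Several ingredients come from earlier work:

- Leverage-weighted barriers are due to Vaidya [9] and Lee and Sidford [10]. Raising weights to control a step goes back to Mądry [11].
- Stochastic steps and lazy dyadic updates appear in [12, 13], and leverage sketches in [14].
- Amortizing quantum work across interior point iterations was proposed as an open direction in [6], following its use for zero-sum games [15].
- Our outer loop is a box-constrained Newton method [16].
- For unbalanced markets, we learn prices from a perturbed sample, as in [17] (see also [18]). We find the sampling weights by shrinking a regularizer, as in [19].

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. Products, quotients and inequalities of vectors are entrywise. The vector $\mathrm{Poi}(\lambda)$ has independent Poisson entries with means $\lambda_e$. We let $\tilde O$ hide factors polylogarithmic in the dimensions, the inverse accuracy and the scale parameter $U$ defined below. For nonnegative vectors, put

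$$\mathsf h^2(a,b)=\sum_j(\sqrt{a_j}-\sqrt{b_j})^2,\qquad \mathrm{KL}(a\|b)=\sum_j\Big(a_j\log\frac{a_j}{b_j}-a_j+b_j\Big).$$

We use that $\mathsf h$ is a metric, along with the standard inequalities

$$\mathsf h^2(a,b)\le\|a-b\|_1,\qquad \mathrm{KL}(a\|b)=O(\log V)\,\mathsf h^2(a,b)\quad\text{if }a\le Vb,\ V\ge2.\tag{1}$$

**Quantum computation.** We use the model of [5]: quantum query access to budgets and valuations, unit-cost arithmetic, and classically written memory that can be read in superposition (QRAM). The maximum of $N$ numbers can be found in time $\tilde O(\sqrt N)$ [20]. Our only other quantum subroutine is the following, proved in Appendix A.

**Lemma 1 (Poisson sampling).** *Suppose each entry of $\lambda\in\mathbb R_{\ge0}^N$ can be evaluated coherently at cost $c$. Then the nonzero entries of $\mathrm{Poi}(\lambda)$ can be listed in expected time $\tilde O(c\sqrt{N(1+\|\lambda\|_1)}+\|\lambda\|_1)$, with $\tilde O(\sqrt N)$ working memory. Only the first term involves evaluations.*

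**Fisher market equilibrium.** Buyer $i$ has budget $B_i\ge0$, where $\sum_iB_i=1$, and valuations $v_{ij}\ge0$ that are not all zero. An allocation is a matrix $x\ge0$ with column sums at most one, and it gives utilities $u_i(x)=\sum_jv_{ij}x_{ij}$. A bid matrix $b\ge0$ induces the allocation $x_{ij}=b_{ij}/\sum_{i'}b_{i'j}$, with $0/0=0$, and has EG objective

$$\Phi(b)=-\sum_iB_i\log u_i(x).$$

Let $\Phi^*$ be the minimum. We call $b$ *$\varepsilon$-optimal* if $\Phi(b)\le\Phi^*+\varepsilon$, which is the guarantee of [5].

For positive budgets, an equilibrium is described by utility prices $\beta_i$ and prices $p_j=\max_i\beta_iv_{ij}$. Each good is fully divided among buyers attaining this maximum, and buyer $i$ spends $\beta_iu_i=B_i$. The equilibrium vectors $\beta^*$ and $p^*$ are unique. When they are positive, $y^*=(\log\beta^*,\log p^*)$ solves

$$\min_y\ G(y)=\sum_j\mathrm e^{y_j}-\sum_iB_iy_i\quad\text{s.t.}\quad s_{ij}(y):=y_j-y_i-\log v_{ij}\ge0.\tag{2}$$

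Here buyers and goods index disjoint sets of coordinates, and constraints with $v_{ij}=0$ are ignored. The following standard certificates are proved in Appendix C.

**Lemma 2.** *(a) Let $b$ have row sums $B$ and column sums $D$. For every $p>0$,*

$$\Phi(b)-\Phi^*\le\sum_{ij}b_{ij}\log\frac{\max_{j'}v_{ij'}/p_{j'}}{v_{ij}/p_j}+\mathrm{KL}(D\|p).$$

*(b) If an allocation $x$ has positive utilities, then $b_{ij}=B_iv_{ij}x_{ij}/u_i(x)$ satisfies $\Phi(b)\le-\sum_iB_i\log u_i(x)$.*

## 3 Sampled interior point dynamics

We first describe a classical random process, leaving aside the cost of drawing its samples. It solves the quadratic subproblems of (2).

**Definition 1 (Difference program).** A difference program minimizes a quadratic $Q$ on $\mathbb R^d$, with diagonal Hessian $C\succeq0$, subject to

$$s_e(y):=a_e^\top y-c_e\ge0,\qquad e\in[N].$$

Each $a_e$ is a difference of two standard basis vectors or a signed basis vector, and $A$ has rows $a_e^\top$. Among the constraints are $2d$ *box constraints*, which confine each coordinate to an interval of length at most 2. We assume $\|\nabla Q\|_\infty\le U$ on the box, where $U\ge1$. We are given $Q$, the box, and a point $y^0$ with $s(y^0)\ge1/3$ explicitly. The other constraints are given by queries.

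A *$\zeta$-solution* is a feasible $y$ together with $x\ge0$ such that $x^\top s(y)\le\zeta$ and $\|A^\top x-\nabla Q(y)\|_1\le\zeta$.

For $\zeta\in(0,1)$ and a large constant $C_0$, set

$$L=\lceil C_0\log(NU/\zeta)\rceil,\quad q=L^2,\quad\eta=L^{-6},\quad\kappa=L^{13},\quad\alpha=\frac1{L^9\sqrt d},\quad T=\lceil L/\alpha\rceil.$$

We may assume $N,U,1/\zeta,T\le\mathrm e^{L/100}$.

A *state* is a triple $(y,z,\theta)$ with $s=s(y)>0$, $z\ge0$ and $A^\top z=\theta\nabla Q(y)$. Initially $y=y^0$ and $\theta=1/U$, and $z$ is supported on the box constraints with values in $[36,37]$ chosen to satisfy this equation. For a state, define

$$w=zs,\qquad M=\sum_e\frac{z_e}{s_e}a_ea_e^\top,\qquad H=M+(1+\alpha)\theta C,\qquad J=M^{1/2}H^{-1}M^{1/2}\preceq I,$$

$$\hat a_e=M^{-1/2}a_e/s_e,\qquad\tau_e=\|\hat a_e\|^2,\qquad\ell_e=q\log\tau_e.$$

The leverage $\tau_e$ is defined for every constraint, including those with $z_e=0$. For $x\in\mathbb R^N$, let

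$$g(x)=\sum_ex_e\hat a_e,\qquad K(x)=\sum_ex_e\hat a_e\hat a_e^\top,\qquad\|x\|_*^2=g(x)^\top Jg(x)+\|K(x)\|_F^2.$$

A *sketch* consists of independent vectors $\chi_1,\dots,\chi_\kappa\sim\mathcal N(0,M^{-1})$. It estimates $\ell_e$ by $q\log\big(\kappa^{-1}\sum_l(a_e^\top\chi_l/s_e)^2\big)$.

Finally, fix a smooth nondecreasing function $\phi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Write $t_k=2^k\lfloor t/2^k\rfloor$.

**Definition 2 (Sampled update).** Step $t\in\{0,\dots,T-1\}$ is as follows.

1. Draw a *reference sketch*, with estimates $\bar\ell^{\,t}_e$, and put
$$f_e^t(\ell)=\mathrm e^{\ell}\Big(1+\sum_{k=0}^L\phi\big(L(\ell-\bar\ell_e^{\,t_k})\big)\Big).$$
2. Draw a second sketch, with estimates $\tilde\ell_e$, and put $\tilde\lambda_e=(f_e^t)'(\tilde\ell_e)$.
3. From $O(L)$ copies of $\mathrm{Poi}(\tilde\lambda)$, compute $\hat\Lambda\ge1$ within a factor 2 of $(1+\|\tilde\lambda\|_*^2)^{1/2}$, using Lemma B.2.
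4. Draw $\xi=\eta\,\mathrm{Poi}(\tilde\lambda/\hat\Lambda)$. Solve $H\Delta=A^\top((\xi-\alpha w)/s)$, let $\rho=A\Delta/s$, and set
$$y^+=y+\Delta,\qquad z^+=z(1-\rho)+\xi/s,\qquad\theta^+=(1+\alpha)\theta.$$

Substitution shows that $A^\top z^+=\theta^+\nabla Q(y^+)$. Also, for some $\Gamma=O(L^3)$,

$$\mathrm e^\ell\le f_e^t(\ell),\qquad \mathrm e^\ell\le(f_e^t)'(\ell)\le\Gamma\mathrm e^\ell,\qquad|(f_e^t)''(\ell)|\le\Gamma\mathrm e^\ell.\tag{3}$$

The terms involving $\phi$ raise the insertion rate of constraints whose leverage has recently grown. To measure this growth, let $\mathrm{len}(t)$ be the largest power of two dividing $t\ge1$, and put

$$\nu^t_e=\exp(\bar\ell_e^{\,t})\cdot\mathbf 1\big[\bar\ell_e^{\,t}>\bar\ell_e^{\,t-\mathrm{len}(t)}+3/L\big].$$

Set $\nu^0_e=\exp(\bar\ell^{\,0}_e)$ and $\mathrm{len}(0)=T$.

**Theorem 3 (Convergence and stability).** *With probability at least $0.98$, all of the following hold.*

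1. *Every iterate is a state, and $z$ has $\tilde O(d)$ nonzero entries.*
2. *The final pair $(y,z/\theta)$ is a $\zeta$-solution.*
3. *At each step, the two sketches agree to within $1/(2L)$ on every constraint.*
4. $\sum_{t<T}\|\nu^t\|_1=O(T)$.

The proof is in Appendix B. It uses a smoothed version of $\sum_ef^t_e(\ell_e)$ as a potential. This potential grows by at most one per step in expectation, and replacing old reference sketches lowers it by at least $\|\nu^t\|_1/2$.

## 4 Quantum algorithm

The dynamics may insert about $\sqrt d$ constraints in each of about $\sqrt d$ steps. Searching separately at each step could therefore cost $\sqrt N d^{3/4}$. Part 4 of Theorem 3 lets us search ahead instead.

Let $\mathcal A(t)=\{t_0,\dots,t_L\}$. This is the set of $t'$ with $t'\le t<t'+\mathrm{len}(t')$. By definition, $\exp(\bar\ell^{\,t})\le\nu^t+\mathrm e^{3/L}\exp(\bar\ell^{\,t-\mathrm{len}(t)})$. Iterating this inequality, and using (3) and part 3 of Theorem 3, we get at step $t$

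$$\tilde\lambda\le\Omega^t:=50\,\Gamma\sum_{t'\in\mathcal A(t)}\nu^{t'}.\tag{4}$$

**Algorithm 1 (Quantum sampled interior point dynamics).** Let $n_0=O(L)$ be the number of Poisson vectors used by one update. For $t=0,\dots,T-1$:

1. Draw the reference sketch. Keep in QRAM the reference sketches and iterates $y$ of the steps in $\mathcal A(t)$.
2. Use Lemma 1 to draw $\mathrm{Poi}(50\,\Gamma n_0\,\mathrm{len}(t)\,\nu^t)$. Throw its points independently and uniformly into $n_0\,\mathrm{len}(t)$ bins. Reserve $n_0$ bins for each of the steps $t,\dots,t+\mathrm{len}(t)-1$.
3. Complete the update. Whenever it needs $\mathrm{Poi}(\lambda')$ for some $\lambda'\le\tilde\lambda$, merge one unused bin reserved for step $t$ from each $t'\in\mathcal A(t)$. Keep each point $e$ with probability $\min(1,\lambda'_e/\Omega_e^t)$.

**Theorem 4.** *With probability $1-\zeta$, a $\zeta$-solution of a difference program, with $\tilde O(d)$ nonzero multipliers, can be found with $\tilde O(\sqrt{Nd})$ queries, $\tilde O(\sqrt{Nd}+d^{3/2})$ time and $\tilde O(d+\sqrt N)$ memory.*

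*Proof.* Given their rates, the bins are independent Poisson vectors. No bin influences the iterates before its single use. Hence, as long as (4) holds, merging and thinning reproduce the law of Definition 2.

An entry of $\nu^t$ costs $\tilde O(1)$ to evaluate. At most $T/2^k$ steps $t\ge1$ have $\mathrm{len}(t)=2^k$. By Lemma 1 and Cauchy-Schwarz, their expected search costs add up, omitting logarithms, to

$$\sqrt N\sum_{t:\,\mathrm{len}(t)=2^k}\sqrt{1+2^k\|\nu^t\|_1}\le\sqrt N\Big(T+\sqrt{T\sum\nolimits_t\|\nu^t\|_1}\Big)=O(T\sqrt N),$$

as long as part 4 of Theorem 3 holds. The same bound covers $t=0$. There are $O(L)$ values of $k$, and $T=\tilde O(\sqrt d)$. The expected number of stored points is $\tilde O(T\sum_t\|\nu^t\|_1)=\tilde O(d)$.

The matrices $M$ and $H$ are symmetric and diagonally dominant, with $\tilde O(d)$ nonzero entries. Such systems can be solved to relative error $\delta$ in time $\tilde O(d\log(1/\delta))$ [21]. Appendix B shows that $\log(1/\delta)=O(L)$ suffices. A sketch vector is $M^{-1}\sum_e\sqrt{z_e/s_e}\,\omega_ea_e$ for standard Gaussians $\omega_e$. Thus each step takes $\tilde O(d)$ classical time.

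Stop the run at a large multiple of these bounds. By Theorem 3 and Markov's inequality, it succeeds with probability at least $0.9$. Feasibility can be checked by one minimum finding, and the other conditions classically. We repeat until the check passes. ∎

Call a market *$U$-regular* if $m+n\le U$, every budget is at least $1/U$, every valuation is at most $U$, and every row and column of $v$ has an entry of at least $1/U$. Appendix C solves (2) for such markets with polylogarithmically many calls to Theorem 4.

**Theorem 5 (Regular markets).** *For a $U$-regular market, with probability $1-\zeta$, one can compute a feasible point $y$ of (2) and bids $b$ with $\tilde O(m+n)$ nonzero entries such that*

$$\|y-y^*\|_\infty\le\zeta,\qquad\sum_{ij}b_{ij}s_{ij}(y)\le\zeta,\qquad\sum_i\Big|\sum_jb_{ij}-B_i\Big|+\sum_j\Big|\sum_ib_{ij}-\mathrm e^{y_j}\Big|\le\zeta.$$

*This takes $\tilde O(\sqrt{mn(m+n)})$ queries, $\tilde O((m+n)^{3/2})$ time and $\tilde O(m+n)$ memory.*

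In particular, every equilibrium price and utility is obtained to relative error $O(\zeta)$. Our main result needs no regularity assumption.

**Theorem 6 (Quantum algorithm for market equilibrium).** *Let $\varepsilon\in(0,1/2]$. For every linear Fisher market, each of the following tasks can be done with high probability and $\tilde O(m+n)$ memory.*

*(a) Output an $\varepsilon$-optimal bid matrix with row sums exactly $B$, as a list of $\tilde O(m+n)$ nonzero entries. This takes $\tilde O(\sqrt{mn\max(m,n)})$ queries and time*

$$\tilde O\big(\sqrt{mn\max(m,n)}+d_\varepsilon^{3/2}\big).$$

*(b) Output a description of size $\tilde O(d_\varepsilon)$ of an $\varepsilon$-optimal bid matrix, from which any entry can be computed in time $\tilde O(\sqrt{\min(m,n)})$. This takes $\tilde O(\sqrt{mnd_\varepsilon})$ queries and time*

$$\tilde O\big(\sqrt{mnd_\varepsilon}+d_\varepsilon^{3/2}\big).$$

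*If $n\ge m$, the time is $\tilde O(\sqrt{nd_\varepsilon}+d_\varepsilon^{3/2})$ and the row sums are exactly $B$. Otherwise, the row sums are within $O(\sqrt\varepsilon)$ of $B$ in $\ell_1$ norm.*

*Proof.* Suppose first that $d_\varepsilon=m+n$. Normalize each row of $v$ to have maximum one, at cost $\tilde O(n\sqrt m)$. This does not change $\Phi(b)-\Phi^*$. Let $\delta$ be a sufficiently high constant power of $\varepsilon/(m+n)$. Add $\delta$ to each budget, add a buyer with budget $\delta$ who values every good at one, and renormalize the budgets. The resulting market is $O(1/\delta)$-regular.

Apply Theorem 5 with $\zeta=\delta^2$. Delete the extra buyer, and rescale each row of bids to sum to $B_i$. No entry more than doubles. With $p_j=\mathrm e^{y_j}$, the new column sums $D$ satisfy $\|D-p\|_1=O(n\delta)$.

Feasibility gives $\max_{j'}v_{ij'}/p_{j'}\le\mathrm e^{-y_i}$, so the first term in Lemma 2(a) is at most $2\zeta$. The extra buyer buys only the cheapest goods in equilibrium, so $p_j=\Omega(\delta/m)$. By (1), the second term is $O(n\delta\log(1/\delta))$. The sum is at most $\varepsilon$, which proves both (a) and (b) in this case.

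If $d_\varepsilon<m+n$, we apply Theorem 5 to a sample of $\tilde O(d_\varepsilon)$ members of the larger side, and extend its solution to the whole market. Appendix D gives the construction and proves (a) and (b) in this case. ∎

In (a), the objective can be evaluated from the output, so $O(\log(1/\delta))$ repetitions reduce the failure probability to any $\delta$. Storing the list in QRAM gives both the query access and the sample access considered in [5], each at polylogarithmic cost.

## 5 Lower bound

We use the adversary method of Ambainis [22].

**Theorem 7.** *Let $\min(m,n)\ge20$. A quantum algorithm that outputs an explicit $1$-optimal bid matrix with probability at least $2/3$ makes $\Omega(\sqrt{mn\max(m,n)})$ queries.*

*Proof.* Let $r=\min(m,n)$ and $R=\max(m,n)$. By padding with penniless buyers or worthless goods, we may assume that $r$ divides $R$, losing at most a factor two.

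Use equal budgets. Let $\pi$ be a uniformly random map from the larger side to the smaller side with all preimages of size $R/r$. The valuation is one on each pair $(a,\pi(a))$ and zero elsewhere. Every equilibrium utility is $m/n$.

Choose $a,a'\in[R]$ independently and uniformly. Let $\pi'$ be $\pi$ with the values at $a$ and $a'$ exchanged, and let $e=(a,\pi(a))$. Given $\pi$, the entry $e$ is uniform among $R$ entries. Given $\pi'$, it equals $(a,\pi'(a'))$ and is uniform among all $Rr$ entries.

Let $\psi_\pi$ be the algorithm's state, and let $P_e$ project onto querying $e$. Cauchy-Schwarz gives

$$\mathbb E\,\|P_e\psi_\pi\|\,\|P_e\psi_{\pi'}\|\le\frac1{R\sqrt r}.$$

The two inputs differ in at most four entries, and each obeys this bound by symmetry. So one query lowers $\mathbb E|\langle\psi_\pi|\psi_{\pi'}\rangle|$ by at most $8/(R\sqrt r)$. After $t$ queries, the average total variation distance between the two outputs is at most $(16t/(R\sqrt r))^{1/2}$.

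For the output allocation $x$, let $X=x_e\max(1,n/m)$. On input $\pi'$, we have $\mathbb EX\le1/r\le0.05$. Now consider a correct output on input $\pi$, and average over $a$.

- If $n\le m$, then $X\le1$ and $\mathbb E_aX=\sum_iu_i/m\ge\mathrm e^{-1}$, by the AM-GM inequality.
- If $n\ge m$, then $X=u_a/u_a^*$, so $\mathbb E_a\log X\ge-1$ and $\mathbb E_aX\le1$. From $\log\min(1,X)\ge\log X-X$ and Jensen's inequality, $\mathbb E_a\min(1,X)\ge\mathrm e^{-2}$.

Hence $\mathbb E\min(1,X)\ge\frac23\mathrm e^{-2}>0.09$ on input $\pi$. The average distance is at least $0.04$, so $t=\Omega(R\sqrt r)$. ∎

## 6 Discussion

**Optimality.** Theorems 6(a) and 7 determine the query complexity of explicit output, up to polylogarithmic factors, for all market shapes. The runtime is also optimal when $m=\Theta(n)$, and when $\varepsilon\ge(\min(m,n)/\max(m,n))^{2/3}$. We do not know whether the term $d_\varepsilon^{3/2}$ can be removed for unbalanced markets at higher accuracy, where classical algorithms can still be faster. We do not claim that Theorem 6(b) is optimal.

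**Practicality.** The hidden logarithmic factors have large exponents, which we have not optimized. The results are asymptotic and, like those of [5], assume QRAM.

## A Quantum subroutines

We use Claim 1 of [23]: a quantum algorithm with runtime $t$ that queries a uniformly random string can be simulated without the string in time $\tilde O(t)$. The simulation stores a hash function whose size is near-linear in the number of queries to the string.

*Proof of Lemma 1.* Mark each index $e$ independently with probability $1-\exp(-\lambda_e)$. From the current position, search consecutive blocks of lengths $1,2,4,\dots$ for their first marked index, using minimum finding and a fresh simulated string for each block. After finding an index, restart just after it. Marks beyond the first one are independent of its position, so discarding them does not change the distribution.

A gap of length $l$ costs $\tilde O(c\sqrt l)$. Finding all $k$ marks therefore costs $\tilde O(c\sqrt{N(k+1)})$, and $\mathbb Ek\le\|\lambda\|_1$. For each marked index, draw a Poisson variable conditioned to be positive. All searches are amplified so that their total error is negligible. ∎

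## B Convergence guarantees for the sampled dynamics

In this appendix, constants in $O(\cdot)$ do not depend on $C_0$. "With high probability" means with failure probability $O(\mathrm e^{-L/2})$, simultaneously for all constraints. We use the Gaussian Poincaré and concentration inequalities. We also use the Bernstein and matrix Chernoff bounds, which extend to Poisson sums by taking limits of binomials.

We have $K(w)=I$ and $\|K(x)\|_F^2=\sum_{e,e'}x_ex_{e'}(\hat a_e^\top\hat a_{e'})^2$. Therefore

$$|x|\le x'\implies\|K(x)\|_F\le\|K(x')\|_F,\qquad\|K(wx)\|_F^2\le\sum_ew_e\tau_ex_e^2,\tag{5}$$

where the second bound uses $2x_ex_{e'}\le x_e^2+x_{e'}^2$. The matrix with rows $\sqrt{w_e}\hat a_e^\top$ has orthonormal columns, so

$$K(wx)^2\preceq K(wx^2),\qquad\|g(w)\|^2\le\|w\|_1.\tag{6}$$

The error of a sketch on any one constraint has the law of $q\log(Y/\kappa)$, where $Y$ is chi-squared with $\kappa$ degrees of freedom. Let $X$ be this variable clipped to $[-1/(4L),1/(4L)]$. With high probability, no error of a given sketch needs clipping.

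Once the reference sketch of step $t$ has been drawn, define

$$\varphi_e^t(\ell)=\mathbb E_Xf_e^t(\ell+X),\qquad\Psi^t=\sum_e\varphi^t_e(\ell_e),\qquad\lambda_e=(\varphi_e^t)'(\ell_e),\qquad\Lambda^2=1+\|\lambda\|_*^2.$$

Call the state *admissible* if $\Psi^t\le100(T+1)$ and $\|w\|_1\le13000L^4d$. The three lemmas below assume an admissible state.

By (3), $\tau_e^q\le2\Psi^t$, so $\tau_e\le\mathrm e^{1/L}$ for all $e$. The constraints with $\tau_e<\mathrm e^{-1/L}$ have total $\lambda$-mass at most $2\Gamma N\mathrm e^{-L}\le1/L$. Put $\bar K=K(\lambda/\tau)$. Applying (5) to the remaining constraints gives

$$\|\bar K-K(\lambda)\|_F=O(\Lambda/L),\qquad\|\lambda\|_1=\operatorname{tr}\bar K\le2\sqrt d\,\Lambda.\tag{7}$$

Entrywise accuracy of $\tilde\lambda$ would not suffice for the analysis, because $g(\lambda)$ can involve cancellation. We need the following stronger statement.

**Lemma B.1.** *With high probability, $|\tilde\lambda-\lambda|\le O(1/L)\lambda$ and $\|\tilde\lambda-\lambda\|_*=O(\Lambda/L)$.*

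*Proof.* Write the second sketch as $M^{-1/2}Z$, where $Z$ is a standard Gaussian $d\times\kappa$ matrix. We may clip its errors, after which $\mathbb E\tilde\lambda=\lambda$ exactly.

The entry $\tilde\lambda_e$ is a Lipschitz function of $Z^\top\hat a_e/\sqrt{\tau_e}$. By (3), its gradient is $\lambda_e\omega_e$, for a vector $\omega_e$ of norm at most $\delta=O(\Gamma q/\sqrt\kappa)=O(L^{-3/2})$. Gaussian concentration gives the first claim, and (5) then bounds $\|K(\tilde\lambda-\lambda)\|_F$.

The Jacobian of $Z\mapsto g(\tilde\lambda)$ has squared Frobenius norm

$$\sum_{e,e'}\frac{\lambda_e\lambda_{e'}}{\sqrt{\tau_e\tau_{e'}}}\,(\omega_e^\top\omega_{e'})(\hat a_e^\top\hat a_{e'})^2\le\delta^2\|K(\lambda/\sqrt\tau)\|_F^2=O(\delta^2\Lambda^2),$$

by (5) and (7). The Poincaré inequality gives $\mathbb E\|g(\tilde\lambda-\lambda)\|=O(\delta\Lambda)$. This norm is also $O(\delta\Lambda)$-Lipschitz in $Z$, so it is $O(\delta\sqrt L\,\Lambda)$ with high probability. Since $J\preceq I$, the second claim follows. ∎

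**Lemma B.2.** *Step 3 of Definition 2 can be performed, with high probability, using $O(L)$ Poisson vectors and $O(L)$ linear solves.*

*Proof.* Let $\tilde\Lambda^2=1+\|\tilde\lambda\|_*^2$, $g=g(\tilde\lambda)$ and $K=K(\tilde\lambda)$. Let $(g',K')$ and $(g'',K'')$ be the corresponding quantities for independent $\xi',\xi''\sim\mathrm{Poi}(\tilde\lambda)$. For $\omega\sim\mathcal N(0,I)$, the variable

$$Y=g'^\top Jg''+\omega^\top K'K''\omega$$

has mean $\|\tilde\lambda\|_*^2$. Expanding the definitions shows that it can be computed from one sketch vector $M^{-1/2}\omega$ and one solve each with $H$ and $M$.

We have $\mathbb E_\omega(\omega^\top K'K''\omega)^2\le\langle K',K''\rangle^2+2\|K'K''\|_F^2$. By independence,

$$\begin{aligned}
\mathbb E(g'^\top Jg'')^2&=\|J^{1/2}(gg^\top+K)J^{1/2}\|_F^2,\\
\mathbb E\langle K',K''\rangle^2&\le2\|K\|_F^4+2\sum_{e,e'}\tilde\lambda_e\tilde\lambda_{e'}(\hat a_e^\top\hat a_{e'})^4,\\
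\mathbb E\|K'K''\|_F^2&=\|K^2+K(\tilde\lambda\tau)\|_F^2.
\end{aligned}$$

Each is $O(\tilde\Lambda^4)$, because $\tau\le2$. A median of $O(L)$ averages, each of $O(1)$ copies of $Y$, therefore gives an estimate $\bar Y$ with error at most $\tilde\Lambda^2/2$. Take $\hat\Lambda^2=\max(1,1+\bar Y)$. ∎

**Lemma B.3.** *Condition on outcomes for which Lemmas B.1 and B.2 hold. Then $\mathbb E\|\xi\|_1\le16\eta\sqrt d$. Moreover, there is an event $\mathcal E$ of high probability on which $\|\rho\|_\infty\le1/L$, and*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_e\varphi_e^t(\ell_e^+)\Big]\le\Psi^t+1.$$

*Proof.* Let $h=\eta/\hat\Lambda$, so that $\eta/(4\Lambda)\le h\le4\eta/\Lambda$. Then $\mathbb E\xi=h\tilde\lambda$ and $\operatorname{Var}\xi_e=\eta h\tilde\lambda_e$. The first claim follows from (7).

*Size of the step.* Put $\hat\Delta=M^{1/2}\Delta=Jg(\xi-\alpha w)$, so that $\rho_e=\hat a_e^\top\hat\Delta$. By (6), $\alpha\|g(w)\|=O(\eta/L)$. With Lemma B.1, this gives

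$$\mathbb E\hat\Delta=J^{1/2}\big(hJ^{1/2}g(\lambda)+\mathrm{err}\big),\qquad\|\mathrm{err}\|=O(h\Lambda/L).\tag{8}$$

In particular, $\|\mathbb E\hat\Delta\|=O(\eta)$. The covariance of $\hat\Delta$ is $\eta hJK(\tilde\lambda)J$, so $\Sigma=\mathbb E\hat\Delta\hat\Delta^\top$ has $\|\Sigma\|_F=O(\eta^2)$.

Each $\rho_e$ thus has mean, standard deviation and jumps of size $O(\eta)$. Likewise, $K(\xi)$ has mean and jumps of operator norm $O(\eta)$. By the Bernstein and matrix Chernoff bounds, with high probability $\|\rho\|_\infty$ and $\|K(\xi)\|$ are $O(\eta L)$. Let $\mathcal E$ be this event.

*Change in leverage.* The new matrix satisfies

$$M^{-1/2}M^+M^{-1/2}=K\Big(\frac{w(1-\rho)+\xi}{1+\rho}\Big).$$

Since $(1-\rho)/(1+\rho)\ge1-2\rho$, on $\mathcal E$ this is at least $I+E$, where

$$E=(1-1/L)K(\xi)-2K(w\rho),\qquad\|E\|=O(\eta L).$$

Use $(I+E)^{-1}\preceq I-E+2E^2$ and $s^+=s(1+\rho)$. We obtain $\ell_e^+-\ell_e\le q(F_e+2S_e)$, where

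$$F_e=-\hat a_e^\top E\hat a_e/\tau_e-2\rho_e,\qquad S_e=\|E\hat a_e\|^2/\tau_e+\rho_e^2.$$

Note that $F_e^2\le5S_e$, and that $q|F_e+2S_e|\le1$ on $\mathcal E$. By (3), $\varphi_e^t$ is increasing and satisfies $\varphi^t_e(\ell_e+x)\le\varphi^t_e(\ell_e)+\lambda_e(x+2\Gamma x^2)$ for $|x|\le1$. Hence, on $\mathcal E$,

$$\sum_e\varphi_e^t(\ell_e^+)\le\Psi^t+q\,\lambda^\top F+O(\Gamma q^2)\,\lambda^\top S.\tag{9}$$

*First-order term.* We have $\lambda^\top F=-\langle\bar K,E\rangle-2g(\lambda)^\top\hat\Delta$. Put $\mathsf k=\|K(\lambda)\|_F$ and $\mathsf g=\|J^{1/2}g(\lambda)\|$, so that $\mathsf k^2+\mathsf g^2=\Lambda^2-1$. By (5) and (8),

$$\|K(w\,\mathbb E\rho)\|_F\le\mathrm e^{1/(2L)}\|\mathbb E\hat\Delta\|\le h\mathsf g+O(h\Lambda/L).$$

Combining this with (7), (8) and Lemma B.1 gives

$$\mathbb E\,\lambda^\top F\le h(-\mathsf k^2+2\mathsf k\mathsf g-2\mathsf g^2)+O(h\Lambda^2/L)\le-\frac h3(\Lambda^2-1)+O(h\Lambda^2/L).\tag{10}$$

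*Second-order term.* We have $\lambda^\top S=\langle\bar K,E^2\rangle+\hat\Delta^\top K(\lambda)\hat\Delta$. By (6), $E^2\preceq2K(\xi)^2+8K(w\rho^2)$. The matrix

$$\mathbb EK(\xi)^2=h^2K(\tilde\lambda)^2+\eta hK(\tilde\lambda\tau)$$

has Frobenius norm $O(\eta^2)$. So does $\mathbb EK(w\rho^2)$, since (5) gives

$$\|\mathbb EK(w\rho^2)\|_F^2\le2\sum_ew_e(\hat a_e^\top\Sigma\hat a_e)^2\le4\sum_ew_e\hat a_e^\top\Sigma^2\hat a_e=4\|\Sigma\|_F^2.$$

Thus $\mathbb E\,\lambda^\top S=O(\eta^2\Lambda)$, and $\Gamma q\,\mathbb E\,\lambda^\top S=O(h\Lambda^2/L)$.

By (10), the last two terms of (9) have total expectation at most $qh/3\le1/2$. It remains to restrict to $\mathcal E$, which can only lower the contribution of $S$. Both $\|\lambda\|_1$ and $\Lambda$ are $O(\Gamma T)$, so

$$\mathbb E(\lambda^\top F)^2\le5\|\lambda\|_1\,\mathbb E\,\lambda^\top S\le\mathrm e^{L/10}.$$

By Cauchy-Schwarz, the restriction changes the contribution of $F$ by $O(q\mathrm e^{-L/5})\le1/2$. ∎

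*Proof of Theorem 3.* Initially $M\succeq36I$, so $\tau\le1/2$ and $\|w\|_1\le74d$. With high probability, $\Psi^0\le1$ and $\|\nu^0\|_1\le1$.

Consider the new reference sketch at a step $t\ge1$ with $\mathrm{len}(t)=2^k$. It replaces the references at levels $0,\dots,k$. If its errors are at most $1/(4L)$, then $|\ell_e+X-\bar\ell_e^{\,t}|\le1/(2L)$, so the new $\phi$-terms vanish. If $\nu_e^t>0$, the old level-$k$ term had $\phi=1$ and contributed at least $\nu_e^t/2$. Consequently,

$$\Psi^t+\tfrac12\|\nu^t\|_1\le\sum_e\varphi_e^{t-1}(\ell_e).$$

Now consider

$$V_t=\Psi^t+\tfrac12\sum_{1\le t'\le t}\|\nu^{t'}\|_1+T-t.$$

Stop this process at the first inadmissible state, and set it to zero if any high-probability event fails. By Lemma B.3, it is a nonnegative supermartingale with $V_0\le T+1$. It therefore exceeds $100(T+1)$ at some time with probability at most $1/100$.

On $\mathcal E$, the update keeps $s>0$ and $z\ge0$, and

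$$\|w^+\|_1=\sum_e\big(w_e(1-\rho_e^2)+\xi_e(1+\rho_e)\big)\le\|w\|_1+2\|\xi\|_1.$$

The expected total of $\|\xi\|_1$ before stopping is at most $16\eta\sqrt d\,T\le32L^4d$. So the total is at most $6400L^4d$, except with probability $1/200$.

Hence, with probability at least $0.98$, no event fails and all states are admissible. Parts 3 and 4 follow. Each inserted constraint contributes at least $\eta$ to some $\|\xi\|_1$, which gives part 1. At the end $\theta\ge\mathrm e^{L/2}/U$, so $z^\top s/\theta\le\zeta$, which gives part 2. ∎

**Inexact solves.** In an admissible state,

$$\|z\|_1/3\le z^\top s(y^0)=\|w\|_1+\theta\nabla Q(y)^\top(y^0-y)\le\mathrm e^{O(L)}.$$

The bound $\tau\le2$ on the box constraints gives $\operatorname{tr}M^{-1}\le8d$. On the constraint of least slack, together with $\|M\|\le2\|z\|_1/\min_es_e$, it gives $\min_es_e\ge1/(4\|z\|_1)$. Thus the eigenvalues of $M$ and $H$ lie between $\mathrm e^{-O(L)}$ and $\mathrm e^{O(L)}$.

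Solving to relative error $\mathrm e^{-C_1L}$, for a large constant $C_1$, therefore perturbs the sketch estimates, $\hat\Lambda$ and $\hat\Delta$ by at most $\mathrm e^{-L}$. The error terms above absorb this. It also changes $A^\top z/\theta-\nabla Q(y)$ by at most $\mathrm e^{-L}$ in $\ell_1$ norm per step, and so by less than $\zeta$ in total.

## C Convergence guarantees for Fisher markets

*Proof of Lemma 2.* If $b$ has row sums $B$, column sums $D$ and induced utilities $u$, Jensen's inequality gives

$$\sum_iB_i\log(u_i/B_i)\ge\sum_{ij}b_{ij}\log(v_{ij}/D_j).\tag{11}$$

(a) Let $r_i=\max_jv_{ij}/p_j$. Then $u_i^*\le r_i\sum_jp_jx_{ij}^*$. Using $\log t\le t-1$, we get

$$\sum_iB_i\log(u_i^*/B_i)\le\sum_iB_i\log r_i+\sum_jp_j-1.$$

Subtracting (11) gives the claim.

(b) For these bids, the right side of (11) equals

$$\sum_iB_i\log\frac{u_i(x)}{B_i}+\sum_{ij}b_{ij}\log\frac{b_{ij}}{x_{ij}D_j}.$$

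The last sum is nonnegative, since $\sum_{ij}x_{ij}D_j\le1=\sum_{ij}b_{ij}$. ∎

*Proof of Theorem 5.* Regularity implies $U^{-3}\le\beta_i^*\le U$ and $U^{-4}\le p_j^*\le1$. Let $R=4\log U+3$, and let $\zeta'$ be a sufficiently high constant power of $\zeta/U$. Start at the feasible point $y_j=0$, $y_i=-\log U$.

Given a feasible $y\ge-R$, let the next iterate come from a $\zeta'$-solution of the problem of minimizing

$$Q(y')=G(y)+\nabla G(y)^\top(y'-y)+\sum_j\mathrm e^{y_j}(y_j'-y_j)^2,$$

subject to the constraints of (2) and $\max(y-1,-R)\le y'\le y+1$. Adding $1/3$ to the buyer coordinates of $y$ and $2/3$ to the good coordinates gives a point with all slacks at least $1/3$. So this is a difference program. By convexity, a $\zeta'$-solution minimizes it to within $3\zeta'$.

For $|t|\le1$,

$$1+t+t^2/3\le\mathrm e^t\le1+t+t^2.\tag{12}$$

Hence $G\le Q$ on the box, and $G$ increases by at most $3\zeta'$ per round. With $Y=\max_jy_j$, feasibility gives $y_i\le Y+\log U$ and $G(y)\ge\mathrm e^Y-Y-\log U$. All iterates therefore have $\mathrm e^Y\le6U$ and $\|y\|_\infty\le R$. In particular, $\|\nabla Q\|_\infty=O(U)$ on the box.

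*Convergence.* Let $\delta=(y^*-y)/(2R)$. The point $y+\delta/3$ is feasible for the subproblem. By (12) and convexity,

$$Q(y+\delta/3)-G(y)\le\tfrac13\big(G(y+\delta)-G(y)\big)\le-\frac{G(y)-G(y^*)}{6R}.$$

After $O(R\log(U/\zeta'))$ rounds, and in all later rounds, $G(y)-G(y^*)\le\zeta'':=20R\zeta'$.

*Distance to the optimum.* Now write $\delta=y-y^*$, and let $b^*$ be equilibrium bids. Then

$$G(y)-G(y^*)=\sum_jp_j^*(\mathrm e^{\delta_j}-1-\delta_j)+\sum_{ij}b_{ij}^*(\delta_j-\delta_i).$$

Every term is nonnegative, because $\delta_j-\delta_i=s_{ij}(y)$ when $b_{ij}^*>0$. The first sum gives $|\delta_j|=O(U^2\sqrt{\zeta''})$. The second gives $|\delta_i|\le\max_j|\delta_j|+U\zeta''$. This proves the first claim, and shows that $y\ge-R+1$.

*Bids.* Run one more round from $y$, obtaining $(y',x)$. Then

$$\zeta''\ge G(y)-G(y')\ge Q(y)-Q(y')\ge\nabla Q(y')^\top(y-y')\ge x^\top s(y)-3\zeta'.$$

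Let $b$ be the restriction of $x$ to the market constraints. The display proves the second claim. Each box constraint has slack one at $y$, so the box multipliers sum to at most $\zeta''+3\zeta'$. Both $y$ and $y'$ are within $O(U^2\sqrt{\zeta''})$ of $y^*$, so

$$\|A^\top x-\nabla G(y)\|_1\le\zeta'+2\sum_j\mathrm e^{y_j}|y_j'-y_j|=O(U^2\sqrt{\zeta''}).$$

This proves the third claim. The costs follow from Theorem 4 with $d=m+n$ and $N=O(mn)$. ∎

## D Guarantees for unbalanced markets

We prove Theorem 6 when $d_\varepsilon=r/\varepsilon<m+n$, where $r=\min(m,n)$. Let $k=\lceil C_2(r/\gamma)\log(mn/\gamma)\rceil$ for a large constant $C_2$. We will obtain error $\tilde O(\gamma)$, so we can take $\gamma=\varepsilon/\mathrm{polylog}(mn/\varepsilon)$ and $k=\tilde O(d_\varepsilon)$. Every call to Theorem 5 uses for $\zeta$ a sufficiently high constant power of $\gamma/(mn)$.

### D.1 A sampling lemma

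Call the members of the larger side *items*. Cut each item $a$ into $P=kr^2$ equal *pieces*, indexed by $t\in\{1/P,2/P,\dots,1\}$. For each member $c\in[r]$ of the smaller side, multiply the valuation between $c$ and piece $(a,t)$ by $\exp(\gamma tc/r)$.

Given offsets $o\in\mathbb R^r$, a piece *chooses* the $c$ with the largest score

$$o_c+\log v_{ac}+\gamma tc/r,$$

breaking ties by index. Here $v_{ac}$ is the valuation of the pair. If items are buyers, then $o=-\log p$ and a piece has *mass* $B_a/P$. If items are goods, then $o=\log\beta$ and its mass is $\exp(\text{largest score})/P$. Let $D_c(o)$ be the total mass choosing $c$.

The pieces of an item that choose $c$ form an interval in $t$. Its endpoints are a maximum and a minimum over the other members of $[r]$. So the fraction $F_{ac}(o)$ of such pieces can be computed in time $\tilde O(\sqrt r)$.

Let $\mathcal O$ be a box of offsets with side length $\tilde O(1)$. Suppose that, throughout $\mathcal O$, each piece of $a$ has mass at most $\mu_a/P$, where $\sum_a\mu_a=O(1)$. Form a sample with $\mathrm{Poi}(k\mu_a)$ independent uniform pieces of each item $a$, and scale each sampled copy by $P/(k\mu_a)$. Every copy then has mass at most $1/k$.

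The *regret* of a fractional assignment of the sampled masses to $[r]$ is the sum of each assigned mass times its shortfall from the largest score.

**Lemma D.1.** *Let $\delta=\gamma/(kr^3)$. With high probability, the following holds for all $o\in\mathcal O$. The loads $\hat D$ of every assignment with regret at most $\delta/k$ satisfy $\mathsf h^2(\hat D,D(o))=\tilde O(r/k)$.*

*Proof.* Take a grid of mesh $\delta$ in $\mathcal O$. It has $\exp(\tilde O(r))$ points. Fix a grid point $o'$, and let $\hat D(o')$ be the loads when each sampled piece follows its choice.

The variables $k\hat D_c(o')$ are independent compound Poisson variables, with jumps in $[0,1]$ and means $kD_c(o')$. Bernstein's inequality gives

$$\Pr\Big[k\Big(\sqrt{\hat D_c(o')}-\sqrt{D_c(o')}\Big)^2\ge x\Big]\le2\mathrm e^{-\Omega(x)}.$$

By independence, $k\,\mathsf h^2(\hat D(o'),D(o'))=O(r+x)$ except with probability $\mathrm e^{-x}$.

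Call a piece *tied* at $o'$ if its two largest scores differ by at most $4\delta$. The difference of two scores has slope at least $\gamma/r$ in absolute value as a function of $t$. Each pair in $[r]$ therefore ties at most nine pieces of an item. So a fraction $O(1/k)$ of each item is tied, and the number of tied sampled pieces is Poisson with mean $O(1)$.

By a union bound, at every grid point the squared distance above is $\tilde O(r/k)$ and there are $\tilde O(r)$ tied sampled pieces. The total sampled mass is also $O(1)$ with high probability.

Given $o$, take $o'$ with $\|o-o'\|_\infty\le\delta$. Masses change by a factor of at most $\mathrm e^\delta$. Untied pieces keep their choice, with margin at least $2\delta$. An assignment with regret at most $\delta/k$ therefore misassigns untied mass at most $1/k$. Hence $\|D(o)-D(o')\|_1=O(1/k)$ and $\|\hat D-\hat D(o')\|_1=\tilde O(r/k)$. Conclude by (1) and the triangle inequality. ∎

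### D.2 Many buyers

Let $n\ge m$ and $\mu_i=B_i$. The sample consists of $\Theta(k)$ buyers with budget $1/k$ each. Add one more such buyer who values all goods equally. After normalizing rows and budgets, the market is $O(k)$-regular. Apply Theorem 5 and undo the scaling of the budgets.

The resulting prices $p$ lie in $[1/(2km),4]$, because the extra buyer buys only the cheapest goods in equilibrium. This range defines $\mathcal O$. Rescale each sampled buyer's bids to sum to $1/k$. This gives an assignment with regret at most $\delta/k$, whose loads are within $O(1/k)$ of $p$ in $\ell_1$ norm. By Lemma D.1, with $o=-\log p$,

$$\mathsf h^2(D(o),p)=\tilde O(\gamma).$$

The output is $b_{ij}=B_iF_{ij}(o)$, described by $p$. It has row sums $B$ and column sums $D(o)$. The perturbation changes scores by at most $\gamma$, so the first term in Lemma 2(a) is at most $\gamma$. The second is $\tilde O(\gamma)$ by (1).

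Sampling costs $\tilde O(\sqrt{nk})$. Normalizing and solving take $\tilde O(k\sqrt m)$ queries and $\tilde O(k^{3/2})$ time. This proves Theorem 6(b) for $n\ge m$.

### D.3 Many goods

Let $m>n$. Goods must now be sampled according to their prices, which are unknown. We use a familiar monotonicity property.

**Lemma D.2.** *Let $\beta,\beta'$ be the equilibrium utility prices of the same market for positive, unnormalized budgets $B,B'$. If $B'\le cB$, then $\beta'\le c\beta$.*

*Proof.* Let $\rho=\max_i\beta_i'/\beta_i$, and let $I$ be the set of buyers attaining it. Consider a good bought by a member of $I$ under $\beta$. Under $\beta'$, its price is multiplied by $\rho$, and only members of $I$ buy it. Hence $\sum_{i\in I}B_i'\ge\rho\sum_{i\in I}B_i$, so $\rho\le c$. ∎

Find a favorite good $j(i)$ of each buyer and normalize $v_{i,j(i)}=1$, at cost $\tilde O(n\sqrt m)$. Let $B'=(1-\gamma)B+\gamma/n$. Let $\mathcal M_\sigma$ be the market with budgets $B'$, all perturbed pieces, and, for each buyer, a private good worth $\sigma$ to that buyer alone. Let $\beta^\sigma$ be its equilibrium utility prices.

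The vector $\beta^\sigma$ is also the equilibrium of $\mathcal M_{\sigma/2}$ for the budgets $B'-\sigma\beta^\sigma/2\in[B'/2,B']$. By Lemma D.2,

$$\beta^\sigma\le\beta^{\sigma/2}\le2\beta^\sigma.\tag{13}$$

We maintain a vector $\tilde\beta$ within a factor 8 of $\beta^\sigma$. At $\sigma=2m$, all equilibrium utilities lie in $[\sigma,2\sigma]$, so $\tilde\beta=B'/\sigma$ works.

*One round.* Take $\mu_j=64\max_i\tilde\beta_iv_{ij}$, and let $\mathcal O$ correspond to the vectors within a factor 32 of $\tilde\beta$. The mass bound of Section D.1 holds. Also $\sum_j\mu_j\le512$, since the equilibrium prices of $\mathcal M_\sigma$ sum to one. Draw the sample and add the private goods. This market is $\mathrm{poly}(mn/\gamma)$-regular, and Theorem 5 returns utility prices $\beta$.

To bound $\beta$, divide each sampled piece as in an equilibrium of $\mathcal M_\sigma$. Under $\beta^\sigma$, the spending of buyer $i$ is a constant plus a Poisson sum with jumps at most $1/k$. Its mean is $B_i'\ge\gamma/n$. By Bernstein's inequality, with high probability it is within a factor 2 of $B_i'$ for every $i$.

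Thus $\beta^\sigma$ is the equilibrium of the sampled market for budgets within a factor 2 of $B'$. By Lemma D.2 and Theorem 5, $\beta$ is within a factor 4 of $\beta^\sigma$. In particular, $\log\beta\in\mathcal O$. By (13), we can set $\tilde\beta=\beta$ and halve $\sigma$.

*Output.* Stop after the first round with $\sigma\le\gamma/n$, and let $o=\log\beta$. Rescale the computed bids on each sampled piece to sum to its mass. By Theorem 5, this assignment has regret at most $\delta/k$, and its loads satisfy $\|\hat D+\sigma\beta-B'\|_1\le\gamma$. Put $D^+=D(o)+\sigma\beta$. Adding a nonnegative vector to both arguments does not increase $\mathsf h$, so Lemma D.1 gives

$$\mathsf h^2(D^+,B)=\tilde O(\gamma).\tag{14}$$

Define

$$x_{ij}=(1-n\sigma)F_{ji}(o)+\sigma\mathbf 1[j=j(i)],\qquad p_j=\max_i\beta_iv_{ij},\qquad b_{ij}=p_jx_{ij}.$$

Then $x$ is an allocation, $b$ induces utilities at least $u(x)$, and $\beta_iu_i(x)\ge(1-O(\gamma))D_i^+$. On the other hand,

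$$\sum_iB_i\log\frac{\beta_iu_i^*}{B_i}\le\sum_i\beta_iu_i^*-1\le\sum_jp_j-1\le\sum_iD_i^+-1.$$

Subtracting gives $\Phi(b)-\Phi^*\le\mathrm{KL}(B\|D^+)+O(\gamma)$. The entries of $D^+\ge\sigma\beta$ are at least inverse polynomial in $mn/\gamma$, so this is $\tilde O(\gamma)$ by (1) and (14).

We have $\beta_i^\sigma\le1$, because the pieces of $j(i)$ together cost at most one. Hence the row sums of $b$ are within $O(\gamma)$ of $D^+$ in $\ell_1$ norm. By (14) and Cauchy-Schwarz, they are within $\tilde O(\sqrt\gamma)$ of $B$.

There are $O(\log(mn/\gamma))$ rounds. Evaluating $\mu_j$ costs $\tilde O(\sqrt n)$, so each sample costs $\tilde O(\sqrt{mnk})$. Each solve takes $\tilde O(k\sqrt n)$ queries and $\tilde O(k^{3/2})$ time. This proves Theorem 6(b) for $m>n$.

### D.4 Explicit bids

Fix the final offsets $o$. For each item $a$, draw $\lceil k\mu_a\rceil$ fresh uniform pieces and find their choices. Replace $F_{ac}(o)$ by the empirical fraction choosing $c$. This takes $\max(m,n)+O(k)$ maximum findings, and hence time $\tilde O(\sqrt{mn\max(m,n)})$.

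The corresponding loads $D'_c$ have mean $D_c(o)$ and variance at most $D_c(o)/k$. Therefore

$$\mathbb E\,\mathsf h^2(D',D(o))\le\sum_{c:\,D_c(o)>0}\frac{\operatorname{Var}D_c'}{D_c(o)}\le\frac rk.$$

With probability at least $9/10$, the final estimates of Sections D.2 and D.3 thus hold with $D'$ in place of $D(o)$. For $m>n$, apply Lemma 2(b) to the sparse allocation, which makes the row sums exactly $B$ without enlarging the support. Repeat logarithmically many times and keep the bids with the smallest objective. This proves Theorem 6(a) in the remaining case. ∎
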